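# The Exact Asymptotic Sample Complexity of Learning Maximin Strategies in Simulation-Based Games with Infinite Strategy Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator queries are needed to learn a maximin strategy in a two-player zero-sum game whose utility is drawn from a Gaussian process. Marchesi, Trovò and Gatti showed that an $\epsilon$-maximin strategy can be learned with confidence $1-\delta$ by solving a fine discretization of the game. We determine the optimal number of queries as $\epsilon\to0$, including its constant. With noise variance $\lambda$, it is $(t^*(\delta)+o(1))\lambda/\epsilon^2$, where $t^*(\delta)$ is defined by a finite-dimensional Gaussian problem. If the first player's strategies have dimension $d$, then $t^*(\delta)\le 2d\log\frac{d+1}{2\delta}$ for every $\delta$, and $t^*(\delta)\sim 2d\log\frac1\delta$ as $\delta\to0$. These two expressions involve neither the kernel nor the dimension of the opponent's strategies. The result covers the squared exponential kernel and all Matérn kernels with $\nu>2$, and it is attained by an algorithm that does not know the kernel. We also find the exact limits of the optimal expected number of queries and of the optimal fixed-budget error probability.

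## 1 Introduction

Game-theoretic models are often used where nobody can write down the players' utilities. In security planning or auction design, for instance, the outcome of a pair of strategies may be available only from a noisy and expensive simulation. In such *simulation-based games* (SBGs), a learner first explores the simulator and then commits to a strategy. Its cost is the number of simulations.

Strategies in these applications are typically continuous. Marchesi, Trovò and Gatti [17] gave probably approximately correct (PAC) guarantees for this case by modeling the utility as a sample from a Gaussian process (GP). Their main result (Theorem 3, with Corollaries 1 and 2) reduces the game to a grid with mesh of order $\epsilon$ and applies a bandit algorithm to the grid. This costs $O(\lambda H^*\log(H^*/(\epsilon\delta)))$ queries, where $H^*$ is a sum of inverse squared gaps over the grid. Even for one-dimensional strategies, $H^*$ can be $\Omega(\epsilon^{-5/2})$ (see Section 6). They give no lower bound.

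### 1.1 Original Contributions

We replace this bound with an asymptotic equality. Let $T(\epsilon,\delta)$ be the least number of queries with which any algorithm finds an $\epsilon$-maximin strategy with confidence $1-\delta$. We identify $\lim_{\epsilon\to0}\epsilon^2T(\epsilon,\delta)$ for every $\delta\in(0,1)$ (Theorem 3). In particular,

$$\lim_{\delta\to0}\ \lim_{\epsilon\to0}\ \frac{\epsilon^2\,T(\epsilon,\delta)}{\log(1/\delta)}=2d\lambda .$$

The reason is that the maximin strategy almost surely has at most $d+1$ best responses. These can be located with $o(\epsilon^{-2})$ queries, and the only expensive task is to balance their utilities.

First, we design an algorithm that does this and compute its limiting success probability on each game (Theorem 1). Then, we show that no adaptive algorithm has a higher limiting success probability under the prior, even if it knows the prior (Theorem 2). Together, these settle the fixed-budget and the fixed-confidence problems. Finally, we give a stopping rule that is $\delta$-PAC for every $\epsilon$, with an explicit instance-dependent limiting cost (Corollary 2). All proofs are in Appendices A–D.

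## 2 Related Works

Maximin identification in finite games was introduced by Garivier, Kaufmann and Koolen [11], and its fixed-budget version was recently studied in [15]. Exact constants are known for many finite identification problems as $\delta\to0$ [9, 10]. They depend on the gaps of the instance and do not describe what happens as a grid is refined. Zhao [22] obtains an exact constant for single-player optimization on a continuous domain. There, $\delta\to0$ comes first and correctness is required for all Lipschitz functions, which leads to a different rate.

For continuous max-min problems, the best published guarantees we know of depend on the information gain of the kernel. They are due to Bogunovic et al. [4], who note that their analysis adapts to GP priors, and to Ma, Chen and Scarlett [16]. In total dimension $D$, the information-gain bounds of [19, 20] turn them into $\tilde O(\epsilon^{-2-D/\nu})$ queries for Matérn kernels and $\epsilon^{-2}(\log\frac1\epsilon)^{O(D)}$ for the squared exponential kernel. Our bound has neither the additional power nor the logarithms. The lower bounds of [6] concern the worst function in a ball of the reproducing kernel Hilbert space (RKHS), so they do not apply to a sample from the prior.

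In single-player Bayesian optimization, Scarlett [18] and Iwazaki [14] improve on information-gain bounds by using the nondegeneracy of the maximum of a sample path. We follow this idea. However, a maximin objective can have a kink at its maximizer, and the kink determines our constant.

Several of our tools are classical. The notion of a regular game is a form of the reduction ansatz of semi-infinite programming [13], for which topological genericity results are known [12]. Lemma 1 is a standard kind of sensitivity result [5], and Lemma 4 is a variant of Bulinskaya's lemma [1]. Multi-stage sampling is known to estimate the height of a peak at the parametric rate when the smoothness exceeds two [2]. The final linear correction in our algorithm and the local Gaussian prior in our lower bound come from Hájek–Le Cam theory [21].

## 3 Preliminaries

The strategy spaces are $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]^{d'}$, with $d,d'\ge1$. Let $\Pi=\mathcal X\times\mathcal Y$ and $D=d+d'$. For a utility $u\in C^2(\Pi)$, define

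$$\varphi_u(x)=\min_{y\in\mathcal Y}u(x,y),\qquad v(u)=\max_{x\in\mathcal X}\varphi_u(x),\qquad r_u(x)=v(u)-\varphi_u(x).$$

A strategy $x$ is *$\epsilon$-maximin* if $r_u(x)\le\epsilon$. We write $\|\cdot\|$ for the $C^2$ norm and $\bar\Phi$ for the standard normal upper tail.

### 3.1 Simulation-Based Games

A query at $\pi\in\Pi$ returns $u(\pi)$ plus independent $\mathcal N(0,\lambda)$ noise, where $\lambda>0$ is known. An algorithm queries adaptively, stops after an almost surely finite number $\tau$ of queries, and returns $\bar x\in\mathcal X$. Its *transcript* consists of its queries, observations and internal randomness.

The algorithm is *$\delta$-PAC* at accuracy $\epsilon$ if $\mathbb P(r_u(\bar x)\le\epsilon)\ge1-\delta$. As in the infinite-game results of [17], this probability includes the draw of $u$. Among $\delta$-PAC algorithms, let $T(\epsilon,\delta)$ be the least deterministic upper bound on $\tau$, and let $\bar T(\epsilon,\delta)$ be the infimum of $\mathbb E\tau$. We count queries only, not computation.

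### 3.2 Gaussian Processes

Let $\mu$ be the law of $u\sim\mathrm{GP}(0,k)$, and let $\mathcal H$ be the RKHS of $k$ on $\Pi$. We assume the following throughout.

**Assumption 1.** *For some $\alpha\in(0,1]$, almost surely $u\in C^{2,\alpha}(\Pi)$. Moreover, $\mathcal H$ is dense in $C^2(\Pi)$.*

This is stronger than the gradient condition of [17], but it holds for both families named there: the squared exponential kernel and the Matérn kernels with $\nu>2$. Their sample paths are, respectively, smooth and Hölder of every order below $\nu$ [7]. Their spectral densities are continuous and positive, so $\mathcal H$ contains the restriction of every function whose Fourier transform is smooth and compactly supported. Such functions are dense in the Schwartz space, and hence their restrictions are dense in $C^2(\Pi)$.

We use three standard facts about Gaussian measures [3].

- **(G1)** Since $\mathcal H$ is dense, every nonempty open subset of $C^2(\Pi)$ has positive probability.
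- **(G2)** If $h_1,\dots,h_N$ are orthonormal in $\mathcal H$, then $u=u^\circ+\sum_j\theta_jh_j$, with $\theta$ standard normal and independent of $u^\circ$.
- **(G3)** For $h\in\mathcal H$, the law of $u+\epsilon h$ has a density with respect to $\mu$, which tends to $1$ in $L^1(\mu)$ as $\epsilon\to0$.

### 3.3 Regular Games and Their Hardness

A *face* of a cube freezes some coordinates, possibly none, at $0$ or $1$, and leaves the others free in $(0,1)$. We write $\nabla_F$ for the gradient in the free coordinates of a face $F$. Let $W_m$ be the set of probability vectors with $m$ positive entries.

A *type* consists of a face $F$ of $\mathcal X$ and faces $F_1,\dots,F_m$ of $\mathcal Y$. A *configuration* of this type is a tuple $z=(x,y_1,\dots,y_m,w)$ with $x\in F$, distinct $y_i\in F_i$, and $w\in W_m$. Using the free coordinates and $w_1,\dots,w_{m-1}$, we view these configurations as an open subset of a Euclidean space. Let $\Lambda_u(z)=\sum_iw_iu(x,y_i)$. The components of $\nabla\Lambda_u(z)$ are

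$$\sum_iw_i\nabla_Fu(x,y_i),\qquad w_i\nabla_{F_i}u(x,y_i)\ \ (i\le m),\qquad u(x,y_i)-u(x,y_m)\ \ (i<m).\tag{1}$$

We call $z$ *critical* if they all vanish.

**Definition 1.** A utility $u\in C^2(\Pi)$ is *regular* if it has a critical configuration $z^*=(x^*,y_1,\dots,y_m,w)$ such that:

- **(R1)** $x^*$ is the only maximin strategy, and $y_1,\dots,y_m$ are exactly the best responses to it.
- **(R2)** At each $\pi_i=(x^*,y_i)$, the Hessian $\nabla^2_{F_i}u$ is positive definite, and the inward derivative of $u$ in each frozen coordinate of $F_i$ is positive.
- **(R3)** At $x^*$, the inward derivative of $\sum_iw_iu(\cdot,y_i)$ in each frozen coordinate of $F$ is negative.
- **(R4)** $\nabla^2\Lambda_u(z^*)$ is invertible.

For a regular game, put $g_i=\nabla_Fu(\pi_i)$, so that $\sum_iw_ig_i=0$. The rows of $\nabla^2\Lambda_u(z^*)$ indexed by $w$ are $(g_i-g_m,0,0)$. Thus, the $g_i$ are affinely independent, $m\le d+1$, and $w=w(u)$ is unique up to order. When we refer to its law, we sort its entries.

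**Lemma 1.** *Let $u$ be regular. For all sufficiently small $\|f\|$, the game $u+f$ is regular with the same type, its configuration is $z^*+O(\|f\|)$, and*
$$v(u+f)=v(u)+\sum_iw_if(\pi_i)+O(\|f\|^2).$$

**Lemma 2.** *Almost surely, $u$ is regular. Moreover, every neighborhood of the uniform vector in $W_{d+1}$ contains $w(u)$ with positive probability.*

The hardness of a game will depend only on $w$. For $m\ge2$ and $n\in(0,\infty)^m$, let $\xi_i\sim\mathcal N(0,1/n_i)$ be independent, and let $\sigma_i(n)$ be the standard deviation of $\xi_i-\langle w,\xi\rangle$. For $a\in\mathbb R^m$ and $t>0$, define

$$P(w,n,a)=\mathbb P\big(\xi_i-\langle w,\xi\rangle\le a_i\text{ for all }i\big),$$

$$\Psi(w,t)=\sup\Big\{P(w,n,a):\ \sum_in_i=t,\ \langle w,a\rangle=1\Big\},\tag{2}$$

$$H(w)=\inf_{p\in W_m}\Big(\sum_iw_i\sigma_i(p)\Big)^2 .$$

Intuitively, $n$ divides the queries among the best responses, and $a$ divides the tolerance $\epsilon$ among them. Set $\Psi(w,0)=0$ and $\Psi(w,\infty)=1$. For $m=1$, set $\Psi\equiv1$ and $H=0$.

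**Lemma 3.** *Let $m\ge2$.*

1. *$\Psi$ is continuous on $W_m\times[0,\infty]$ and strictly increasing in $t$. The supremum in (2) is attained. If $(w,t)$ stays in a compact subset of $W_m\times(0,\infty)$, the maximizers stay in a compact subset of $(0,\infty)^m\times\mathbb R^m$.*
2. *$\bar\Phi(\sqrt{t/H(w)})\le1-\Psi(w,t)\le m\,\bar\Phi(\sqrt{t/H(w)})$.*
3. *$H$ is continuous and $0<H(w)\le m-1$, with equality at the uniform vector.*

For example, when $m=2$, the event defining $P$ confines $\xi_1-\xi_2$ to an interval of length $1/(w_1w_2)$. Hence $\Psi(w,t)=1-2\bar\Phi\big(\sqrt t/(4w_1w_2)\big)$.

## 4 Fixed-Confidence Setting

Our algorithm, EQUALIZE, has three phases. A coarse grid reveals the type of the game. Newton steps then locate $z^*$ within $o(\sqrt\epsilon)$. Finally, the algorithm estimates the $m$ relevant utilities and moves $x$ so as to balance them.

Let $L=\max\{2,\lceil\log(1/\epsilon)\rceil\}$ and $s=\sqrt\epsilon L^3$. A *measurement* at a configuration $z$ queries each $(x,y_i)$, and each profile obtained from it by moving one free coordinate by $\pm s$, exactly $\lceil\epsilon^{-2}L^{-2}\rceil$ times. Averages and central differences then estimate the values and derivatives in (1). This gives an estimate $\hat E(z)$ of $\nabla\Lambda_u(z)$.

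> **Algorithm 1: EQUALIZE**
>
> *Phase 1.* Query each point of $\{0,1/L,\dots,1\}^D$ exactly $\lceil1/\epsilon\rceil$ times. Let $\hat u$ be the tensor Bernstein polynomial of degree $L$ built from the averages. If $\hat u$ is regular, let $z^0$ be its configuration, keep its type from now on, and set $J=\nabla^2\Lambda_{\hat u}(z^0)$.
>
> *Phase 2.* For $j=1,\dots,L$, set $z^j=z^{j-1}-J^{-1}\hat E(z^{j-1})$. Write $z^L=(\tilde x,\tilde y_1,\dots,\tilde y_m,\tilde w)$. Measure at $z^L$ to obtain estimates $\hat g_i$ of $\nabla_Fu(\tilde x,\tilde y_i)$. If $m=1$, return $\tilde x$.
>
> *Phase 3.* Choose a budget $t>0$ and a maximizer $(n,a)$ of (2) for $(\tilde w,t)$. Query each $(\tilde x,\tilde y_i)$ exactly $\lceil\lambda n_i/\epsilon^2\rceil$ times, and call the average $M_i$. Let $\Delta$ be the shortest vector along $F$ for which
> $$M_i+\langle\hat g_i,\Delta\rangle-\epsilon a_i\quad\text{does not depend on }i.\tag{3}$$
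> Return $\bar x=\tilde x+\Delta$.

If $\hat u$ is not regular, or an instruction cannot be carried out, the algorithm returns an arbitrary strategy. The budget $t$ may depend on the first two phases and on internal randomness. We put $t=0$ when Phase 3 is not reached.

**Theorem 1.** *For $\epsilon<1$, EQUALIZE makes at most $\lambda t/\epsilon^2+C/(\epsilon^2L)$ queries, where $C$ depends only on $d$ and $d'$.*

*Fix a regular $u\in C^{2,\alpha}(\Pi)$. If $m\ge2$, suppose that $t$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Then, as $\epsilon\to0$, we have $\tilde w\to w(u)$ in probability and*
$$\mathbb P\big(r_u(\bar x)\le\epsilon\mid u\big)=\mathbb E\big[\Psi(w(u),t)\mid u\big]+o(1).$$
*In particular, the choice $t=2H(\tilde w)\log(m/\delta)$ gives an error probability of at most $\delta/2+o(1)$.*

Thus, the sum $H^*$ over a growing grid is replaced by $H(w)/\epsilon^2\le d/\epsilon^2$. The algorithm uses neither $k$ nor $\alpha$.

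## 5 Fixed-Budget Setting

The next result shows that no algorithm can use its queries more efficiently. We allow a random number of queries, since Section 6 needs this generality.

**Theorem 2.** *As $\epsilon\to0$, uniformly over all algorithms and all events $A$ determined by the transcript,*
$$\mathbb P\big(\{r_u(\bar x)\le\epsilon\}\cap A\big)\le\mathbb E\big[\Psi(w(u),\epsilon^2\tau/\lambda)\,\mathbf 1_A\big]+o(1).$$

In particular, correlations between distant profiles do not help at leading order, even when the sample paths are analytic. Combining the two theorems gives the optimal fixed-budget error.

**Corollary 1.** *Let $\epsilon\to0$ and $\epsilon^2T/\lambda\to t\in(0,\infty)$. The least value of $\mathbb P(r_u(\bar x)>\epsilon)$ achievable with $T$ queries converges to*
$$1-\mathbb E\,\Psi(w(u),t)\ \le\ \frac{d+1}{2}\,e^{-t/(2d)}.$$

## 6 Sample Complexity of Simulation-Based Games with Infinite Strategy Spaces

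Writing $w=w(u)$, define

$$t^*(\delta)=\min\{t\ge0:\mathbb E\Psi(w,t)\ge1-\delta\},\qquad \bar t(\delta)=\inf\{\mathbb E\mathbf t:\mathbb E\Psi(w,\mathbf t)\ge1-\delta\}.$$

The infimum is over nonnegative random variables $\mathbf t$ jointly distributed with $w$. The following is our main result.

**Theorem 3.** *Under Assumption 1, for every $\delta\in(0,1)$,*
$$\lim_{\epsilon\to0}\frac{\epsilon^2T(\epsilon,\delta)}{\lambda}=t^*(\delta),\qquad\lim_{\epsilon\to0}\frac{\epsilon^2\bar T(\epsilon,\delta)}{\lambda}=\bar t(\delta).$$
*Moreover, $\bar t(\delta)\le t^*(\delta)\le2d\log\frac{d+1}{2\delta}$, and, as $\delta\to0$,*
$$t^*(\delta)\sim2d\log\frac1\delta,\qquad\bar t(\delta)\sim2\,\mathbb E[H(w)]\log\frac1\delta .$$

Notice that $t^*(\delta)>0$ exactly when $\delta<\mathbb P(m\ge2)$. Below this positive threshold the complexity is $\Theta(\epsilon^{-2})$. At or above it, the complexity is $o(\epsilon^{-2})$.

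The improvement over [17] is polynomial. Take $d=d'=1$ and a regular game whose best responses are interior. On a grid of mesh $\Theta(\epsilon)$, the two best row minima differ by $O(\epsilon)$. The best row also has $\Omega(\epsilon^{-1/2})$ entries within $O(\epsilon)$ of its minimum. Each contributes $\Omega(\epsilon^{-2})$ to $H^*$, so $H^*=\Omega(\epsilon^{-5/2})$.

When the prior is known, correctness need not be asymptotic. Run EQUALIZE with $t=2H(\tilde w)\log(m/\delta)$, and accept its output if it is $\epsilon$-maximin with posterior probability at least $1-\delta$. Otherwise, continue querying along a sequence that visits each point of a countable dense subset of $\Pi$ infinitely often. After the $j$-th additional query, apply the same test to the first $j$ terms of a fixed dense sequence in $\mathcal X$. Return the first strategy that passes.

**Corollary 2.** *This algorithm is $\delta$-PAC for every $\epsilon>0$ and $\delta\in(0,1)$. As $\epsilon\to0$, in probability,*
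$$\epsilon^2\tau\ \longrightarrow\ 2\lambda H(w)\log\frac m\delta\ \le\ 2d\lambda\log\frac{d+1}\delta .$$

## 7 Discussion and Future Works

At high accuracy, learning a maximin strategy in a smooth GP game is as hard as comparing at most $d+1$ Gaussian means. The kernel and the opponent's dimension affect the limit only through the law of $w$.

Our limits are taken with $\delta$, the prior and the dimensions fixed. We do not bound how small $\epsilon$ must be for them to be accurate, and the cost of Phase 1 is exponential in $D$. A quantitative version of Lemma 2 would be a first step towards letting $\delta$ decrease polynomially with $\epsilon$. The exact constant for Matérn kernels with $\nu\le2$, where our analysis of Phase 2 does not apply, is also left open.

## A Omitted Proofs for the Preliminaries

By Danskin's theorem [8], the derivative of $\varphi_u$ at $x$ in a feasible direction $e$ is the minimum of $\langle\nabla_xu(x,y),e\rangle$ over the best responses $y$. Apply the minimax theorem to $\mathcal X$ and the convex hull of these gradients. It follows that every maximin strategy $x$ has finitely many best responses $y_i$ and a probability vector $w$ with

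$$\Big\langle\sum_iw_i\nabla_xu(x,y_i),\,x'-x\Big\rangle\le0\quad\text{for all }x'\in\mathcal X.\tag{4}$$

**Proof of Lemma 1.** Let $x'$ be any maximin strategy of $u+f$. By (R1) and compactness, as $\|f\|\to0$, we have $x'\to x^*$, and all best responses to $x'$ approach $\{y_1,\dots,y_m\}$.

The strict conditions in (R2) persist near $\pi_i$. Hence, a best response near $y_i$ lies in $F_i$, and there is at most one, by strict convexity along $F_i$. Call it $y_i'$ if it exists.

Take weights $w'$ from (4), with $w_i'=0$ if $y_i'$ does not exist. The free coordinates of $F$ remain interior at $x'$, so every limit point $\bar w$ of $w'$ satisfies $\sum_i\bar w_ig_i=0$. Affine independence gives $w'\to w$. In particular, all the $y_i'$ exist for small $f$. Then (R3) and (4) force $x'\in F$. Thus, $z'=(x',y_1',\dots,y_m',w')$ is a critical configuration of $u+f$ of the same type, and $z'\to z^*$.

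By (R4), there are $c>0$ and a ball around $z^*$ on which, for all small $f$,
$$|\nabla\Lambda_{u+f}(z_1)-\nabla\Lambda_{u+f}(z_2)|\ge c|z_1-z_2|.$$
Therefore $z'$ is unique, and so is $x'$. Moreover, $|z'-z^*|\le|\nabla\Lambda_f(z^*)|/c=O(\|f\|)$. Conditions (R2)–(R4) persist by continuity. Finally, since $\nabla\Lambda_u(z^*)=0$,
$$v(u+f)=\Lambda_u(z')+\Lambda_f(z')=\Lambda_u(z^*)+\Lambda_f(z^*)+O(\|f\|^2).\qquad\blacksquare$$

Lemma 2 needs an auxiliary result.

**Lemma 4.** *Let $Z\subseteq\mathbb R^N$ be open, and let $E:Z\times C^2(\Pi)\to\mathbb R^N$ and $Q:Z\times C^2(\Pi)\to\mathbb R$ be continuous. Suppose that:*

- *each $E(\cdot,f)$ is $C^1$, and each $E(z,\cdot)$ is linear and onto;*
- *each $Q(z,\cdot)$ is a polynomial in finitely many continuous linear functionals, and is not identically zero on $\ker E(z,\cdot)$.*

*Then, almost surely, no $z\in Z$ satisfies both $E(z,u)=0$ and $Q(z,u)=0$.*

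**Proof.** Fix $z_0$. Since $\mathcal H$ is dense, there are orthonormal $h_1,\dots,h_N\in\mathcal H$ such that the matrix $B(z)$ with columns $E(z,h_j)$ is invertible on a neighborhood $U$ of $z_0$. Countably many such neighborhoods cover $Z$, so it suffices to treat $U$. The map
$$R_zf=f-\sum_j\big(B(z)^{-1}E(z,f)\big)_jh_j$$
is a continuous projection onto $\ker E(z,\cdot)$ that annihilates each $h_j$.

Decompose $u$ as in (G2), and let $\Theta(z)=-B(z)^{-1}E(z,u^\circ)$. Then $E(z,u)=0$ if and only if $\theta=\Theta(z)$, and in that case $u=R_zu^\circ$.

For fixed $z$, the map $f\mapsto Q(z,R_zf)$ is a nonzero polynomial in finitely many linearly independent functionals. By (G1), their values at $u$ form a nondegenerate Gaussian vector. Hence, $Q(z,R_zu^\circ)=Q(z,R_zu)\ne0$ almost surely.

By Fubini's theorem, $V=\{z\in U:Q(z,R_zu^\circ)=0\}$ is almost surely Lebesgue null. So is $\Theta(V)$, because $\Theta$ is a $C^1$ map between spaces of the same dimension. Since $\theta$ has a density and is independent of $u^\circ$, almost surely $\theta\notin\Theta(V)$. If $N=0$, the argument for fixed $z$ already suffices. $\blacksquare$

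**Proof of Lemma 2.** Consider the finitely many types with $m\le\dim F+1$. We claim that, almost surely, their critical configurations $z$ have the following properties.

(a) There is no $y\notin\{y_1,\dots,y_m\}$, in any face $F'$, with $\nabla_{F'}u(x,y)=0$ and $u(x,y)=u(x,y_1)$.

(b) If $z'$ is another such configuration and $x'\ne x$, then $\Lambda_u(z')\ne\Lambda_u(z)$.

(c) At $z$, the derivatives in frozen coordinates appearing in (R2) and (R3) are nonzero. So are $\det\nabla^2_{F_i}u(x,y_i)$ and $\det\nabla^2\Lambda_u(z)$.

We apply Lemma 4, with $Q$ equal to the quantity that must not vanish. For (a), take $E=(\nabla\Lambda_f(z),\nabla_{F'}f(x,y))$ in the variable $(z,y)$. For (b), take $E=(\nabla\Lambda_f(z),\nabla\Lambda_f(z'))$ in the variable $(z,z')$. For (c), take $E=\nabla\Lambda_f(z)$. These maps are onto by (1), since a smooth $f$ can be prescribed freely near finitely many distinct points.

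It remains to find $f\in\ker E$ with $Q\ne0$. For (a) and (b), take $f$ locally constant near the relevant profiles, equal to $0$ at those of $z$ and to $1$ at the others. For a derivative in a frozen coordinate, take $f$ equal to the displacement in that coordinate near $(x,y_i)$, and zero near the other profiles.

For the determinants, choose affinely independent vectors $e_i$ along $F$ with $\sum_iw_ie_i=0$. Near $(x,y_i)$, let
$$f(x',y')=\langle e_i,x'-x\rangle+\tfrac12|x'-x|^2+\tfrac12|y'-y_i|^2.$$
After reordering coordinates, $\nabla^2\Lambda_f(z)$ is block diagonal with blocks $w_iI$ and $\begin{pmatrix}I&B^\top\\B&0\end{pmatrix}$, where $B$ has the independent rows $e_i-e_m$. All these blocks are invertible. This proves the claim.

Now let $x^*$ be a maximin strategy, lying in the face $F$. By (4) and Carathéodory's theorem, $0$ is a positive convex combination of affinely independent vectors $\nabla_Fu(x^*,y_i)$, where the $y_i$ are best responses. This gives a critical configuration with $m\le\dim F+1$.

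By (a), there are no other best responses. By affine independence, the weights of this configuration are therefore those in (4). By (b), $x^*$ is unique. The non-strict versions of (R2) and (R3) follow from optimality and (4). Property (c) makes them strict and gives (R4).

For the last assertion, choose an interior $x_0$, distinct interior $y_1,\dots,y_{d+1}$, and affinely independent $e_1,\dots,e_{d+1}\in\mathbb R^d$ that sum to zero. Let $e(y)$ be smooth and equal to $e_i$ near $y_i$. Let $\psi\ge0$ be smooth, equal to $|y-y_i|^2$ near $y_i$, and positive away from the $y_i$. Put
$$u_0(x,y)=\langle e(y),x-x_0\rangle+\psi(y).$$
Then $\varphi_{u_0}(x_0)=0$, while $\varphi_{u_0}(x)\le\min_i\langle e_i,x-x_0\rangle<0$ for $x\ne x_0$. Condition (R4) holds because the matrix with rows $e_i-e_{d+1}$ is square and invertible. So $u_0$ is regular with uniform weights. Lemma 1 and (G1) finish the proof. $\blacksquare$

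**Proof of Lemma 3.** *Part 3.* We have $\sigma_i(p)^2=\sum_j(\mathbf 1_{i=j}-w_j)^2/p_j$. Thus $\sigma_i(p)\ge1-w_i$, and $H>0$. All the coefficients are positive and continuous in $w$. A small change of $w$ therefore changes the objective by a factor close to $1$, uniformly in $p$, so $H$ is continuous.

Taking $p=w$ gives $\sigma_i^2=(1-w_i)/w_i$. By the Cauchy–Schwarz inequality,
$$H(w)\le\Big(\sum_i\sqrt{w_i(1-w_i)}\Big)^2\le m-1.$$
Each $\sigma_i$ is convex in $p$, being the Euclidean norm of a vector of nonnegative convex functions. For uniform $w$, symmetry then makes the uniform $p$ optimal, and both inequalities are equalities.

*Part 2.* Write $n=tp$ and $S=\sum_jw_j\sigma_j(p)$. With $a_i=\sigma_i(p)/S$, each of the $m$ constraints fails with probability $\bar\Phi(\sqrt t/S)$. Conversely, every $a$ with $\langle w,a\rangle=1$ has some $a_i\le\sigma_i(p)/S$. Optimizing over $p$ gives both bounds.

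*Part 1.* If $\langle w,a\rangle=1$, the event defining $P$ implies $\xi_i-\langle w,\xi\rangle\in[a_i-1/w_i,\,a_i]$ for each $i$. This variable has variance at least $(1-w_i)^2/n_i$, so
$$P(w,n,a)\le\frac{\sqrt{n_i}}{w_i(1-w_i)}.\tag{5}$$
Let $(w,t)$ range over a compact subset of $W_m\times(0,\infty)$. Then $P\to0$ uniformly as $\min_in_i\to0$. When $n$ is bounded away from zero, the same intervals show that $P\to0$ uniformly as $|a|\to\infty$. On the other hand, uniform $n$ and $a=\mathbf 1$ give a value bounded away from zero.

Since $P$ is continuous, maximizers exist and stay in a compact set, and $\Psi$ is continuous by Berge's maximum theorem. Continuity at $t=0$ follows from (5), and at $t=\infty$ from Part 2.

Finally, let $(n,a)$ be optimal for $t$, let $c>1$, and put $a'=(a+(c-1)\mathbf 1)/c$. Then $\langle w,a'\rangle=1$ and
$$\Psi(w,c^2t)\ge P(w,c^2n,a')=P(w,n,a+(c-1)\mathbf 1)>P(w,n,a).\qquad\blacksquare$$

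## B Omitted Proofs for the Fixed-Confidence Setting

**Proof of Theorem 1.** Phase 1 makes $(L+1)^D\lceil1/\epsilon\rceil$ queries. Phase 2 makes $L+1$ measurements, each involving at most $(d+1)(2D+1)$ profiles. Phase 3 makes at most $\lambda t/\epsilon^2+d+1$ queries. This proves the query bound.

Fix $u$, and write $v=v(u)$ and $\rho=\sqrt\epsilon/L$. The estimates below hold with probability tending to one, and their constants may depend on $u$.

*Phase 1.* A derivative of order at most two of a Bernstein polynomial is, up to a factor tending to $1$, a binomial average of the corresponding difference quotients on the grid. Consequently, the Bernstein polynomials of $u$ converge to $u$ in $C^2$. Also, errors of size $\eta$ in the grid values change each such derivative by at most $4L^2\eta$.

By a Gaussian union bound, all grid averages have error at most $\epsilon^{1/3}$. Hence $\|\hat u-u\|=o(1)$. By Lemma 1, $\hat u$ is regular with the type of $u$, and, after relabeling, $z^0=z^*+o(1)$ and $J=\nabla^2\Lambda_u(z^*)+o(1)$.

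*Phase 2.* Each of the $O(L)$ averages has a conditionally Gaussian error with variance at most $\lambda\epsilon^2L^2$. All these errors are therefore at most $\epsilon L^{3/2}$. A central difference then has error
$$O\big(s^{1+\alpha}+\epsilon L^{3/2}/s\big)=o(\rho).$$

Choose a small fixed ball of configurations around $z^*$. For small $\epsilon$, all measurements on this ball are feasible, and $I-J^{-1}\nabla^2\Lambda_u(z)$ has operator norm at most $1/3$ there. By induction, the iterates stay in the ball and satisfy
$$|z^j-z^*|\le\tfrac13|z^{j-1}-z^*|+O(\rho).$$
Since $3^{-L}\le\epsilon$, we obtain
$$|z^L-z^*|=O(\rho),\qquad|\hat g_i-g_i|=O(\rho).\tag{6}$$

*The objective near $x^*$.* For $y$ near $y_i$, (R2) gives $u(x^*,y)\ge v+c|y-y_i|^2$ for some $c>0$. For $x\in F$, we also have
$$u(x,y)-u(x^*,y)=\langle g_i,x-x^*\rangle+O\big(|x-x^*|^2+|x-x^*||y-y_i|\big).$$
When $x$ is near $x^*$, every best response is near some $y_i$. Minimizing over $y$ gives
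$$\varphi_u(x)=v+\min_i\langle g_i,x-x^*\rangle+O(|x-x^*|^2).\tag{7}$$
If $m=1$, then $g_1=0$ and $r_u(\tilde x)=O(\rho^2)=o(\epsilon)$, as required. Assume from now on that $m\ge2$.

*Phase 3.* By Lemma 3, $(n,a)$ lies in a fixed compact set. Write $M_i=u(\tilde x,\tilde y_i)+\epsilon\xi_i$. Conditionally on everything before these queries, the $\xi_i$ are independent centered Gaussians with variances $(1+o(1))/n_i$. We may thus assume $|\xi|\le L$.

Since $\nabla_{F_i}u(\pi_i)=0$, (6) gives
$$M_i=v+\langle g_i,\tilde x-x^*\rangle+\epsilon\xi_i+O(\rho^2).$$
The vectors $\hat g_i-\hat g_m$ converge to linearly independent vectors. Hence, (3) is solvable with $|\Delta|=O(\rho)$, and $\bar x\in F$.

Put $\ell_i=\langle g_i,\bar x-x^*\rangle$. The expression in (3) equals $v+\ell_i+\epsilon(\xi_i-a_i)+O(\rho^2)$. Subtracting its $w$-average, and using $\sum_iw_i\ell_i=0$, we get
$$-\ell_i/\epsilon=\xi_i-\langle w,\xi\rangle-a_i+\langle w,a\rangle+O(L^{-2}).$$
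Now use (7), $|w-\tilde w|=O(\rho)$ and $\langle\tilde w,a\rangle=1$:
$$r_u(\bar x)/\epsilon=1+\max_i\big(\xi_i-\langle\tilde w,\xi\rangle-a_i\big)+o(1).$$
Since $P$ and $\Psi$ are uniformly continuous on compact sets, the conditional probability of success is
$$P(\tilde w,n,a)+o(1)=\Psi(\tilde w,t)+o(1)=\Psi(w,t)+o(1).$$
Taking expectations proves the formula. The last assertion follows from Lemma 3 and the inequality $\bar\Phi(b)\le\frac12e^{-b^2/2}$ for $b\ge0$. $\blacksquare$

## C Omitted Proofs for the Fixed-Budget Setting

**Proof of Theorem 2.** It suffices to prove the bound along an arbitrary sequence of algorithms and events with $\epsilon\to0$. Fix $R,K>0$ and $\eta\in(0,1)$, and let $\kappa=1+7\eta K$.

*Step 1: a perturbation that asymptotically preserves the prior.* For a regular $u_0$, choose continuous functions $b_1,\dots,b_m:\Pi\to[0,1]$ with disjoint supports, such that $b_i=1$ on a relatively open neighborhood $U_i$ of $\pi_i$. Choose $h_i\in\mathcal H$ within uniform distance $\eta/(2m)$ of $(1-\eta/2)b_i$. Then, everywhere on $\Pi$,
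$$\sum_i|h_i|\le1,\qquad\sum_i|h_i-b_i|\le\eta.\tag{8}$$
By Lemma 1, all games near $u_0$ are regular, have the same $m$, and satisfy $\pi_i\in U_i$. Since $C^2(\Pi)$ is separable, we can partition the regular games into countably many Borel cells, with one valid choice of $(U_i,b_i,h_i)_i$ on each cell.

Draw $u\sim\mu$ and then $\theta\sim\mathcal N(0,R^2I_m)$. Using the functions of the cell of $u$, set
$$h_\theta=\sum_i\theta_ih_i,\qquad u'=u+\epsilon h_\theta.$$

For $h\in\mathcal H$ and bounded continuous $\chi$, (G3) shows that the translate of the measure $\chi\mu$ by $\epsilon h$ converges to $\chi\mu$ in total variation. By approximation, this holds for all $\chi\in L^1(\mu)$. Apply it to the indicator of each cell, then sum over cells and integrate over $\theta$ by dominated convergence. It follows that the law of $u'$, which is absolutely continuous with respect to $\mu$, converges to $\mu$ in total variation.

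We now run the algorithm on $u'$. In the next two steps, we fix a regular $u$ with $m\ge2$, and write $v=v(u)$ and $w=w(u)$.

*Step 2: the perturbations for which one answer is correct.* For $x\in\mathcal X$, let
$$S(x)=\{\theta:|\theta|_\infty\le K,\ r_{u+\epsilon h_\theta}(x)\le\epsilon\}.$$
We claim that, for small $\epsilon$ and every $x$, there is $a$ with $\langle w,a\rangle=\kappa$ such that
$$\langle w,\theta\rangle-\theta_i\le a_i\quad\text{for all }\theta\in S(x)\text{ and all }i.\tag{9}$$

Assume $S(x)\ne\emptyset$, and set $a_i=\sup_{\theta\in S(x)}(\langle w,\theta\rangle-\theta_i)$. Then $|a|_\infty\le2K$. By Lemma 1 and (8), uniformly for $|\beta|_\infty\le2K$,
$$|v(u+\epsilon h_\beta)-v-\epsilon\langle w,\beta\rangle|\le\epsilon\eta|\beta|_\infty+O(\epsilon^2).\tag{10}$$
If $(x,y)\in U_i$ and $\theta\in S(x)$, then
$$u(x,y)+\epsilon\theta_i+\epsilon\eta K\ \ge\ v(u+\epsilon h_\theta)-\epsilon\ \ge\ v+\epsilon\langle w,\theta\rangle-\epsilon(1+\eta K)-O(\epsilon^2).$$
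Take the supremum over $\theta$ and use $h_a(x,y)\le a_i+2\eta K$. This yields
$$(u-\epsilon h_a)(x,y)\ge v-\epsilon(1+4\eta K)-O(\epsilon^2).\tag{11}$$

Since $S(x)\ne\emptyset$, we have $r_u(x)\le\epsilon(1+2K)$, so $x\to x^*$ uniformly over such $x$. By (R1) and compactness, there is $c>0$ such that, for small $\epsilon$, $u(x,y)\ge v+c$ whenever $(x,y)\notin\bigcup_iU_i$. Hence, (11) holds for every $y$, and its right side is a lower bound on $v(u-\epsilon h_a)$.

Comparing with (10) at $\beta=-a$ gives $\langle w,a\rangle\le1+6\eta K+O(\epsilon)\le\kappa$. Increasing $a$ if necessary proves the claim.

*Step 3: the posterior of the perturbation.* Let $\pi^1,\dots,\pi^\tau$ be the queries, and write $h=(h_1,\dots,h_m)^\top$. The querying and stopping rules contribute no factor depending on $\theta$ to the likelihood. Given $u$ and the transcript, $\theta$ is therefore Gaussian with precision matrix
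$$R^{-2}I+\frac{\epsilon^2}\lambda\sum_{j\le\tau}h(\pi^j)h(\pi^j)^\top.$$
By (8) and the Cauchy–Schwarz inequality, $hh^\top\preceq\operatorname{diag}(|h_i|)$. So the precision matrix is at most $\operatorname{diag}(n)$, where
$$n_i=R^{-2}+\frac{\epsilon^2}\lambda\sum_{j\le\tau}|h_i(\pi^j)|,\qquad\sum_in_i\le\frac{\epsilon^2\tau}\lambda+\frac{d+1}{R^2}.$$

Under the posterior, we can thus write $-\theta=\xi+\zeta$, where the $\xi_i\sim\mathcal N(0,1/n_i)$ are independent and $\zeta$ is independent of $\xi$. Take $a$ from Step 2 for $x=\bar x$. Given $\zeta$, the inequalities in (9) hold with probability $P(w,n,a')$, where $a_i'=a_i-\zeta_i+\langle w,\zeta\rangle$.

We have $\langle w,a'\rangle=\kappa$ and $P(w,n,a')=P(w,\kappa^2n,a'/\kappa)$. Hence, the posterior probability of $S(\bar x)$ is at most
$$\Psi\Big(w,\ \kappa^2\Big(\frac{\epsilon^2\tau}\lambda+\frac{d+1}{R^2}\Big)\Big).$$
This bound is trivially true when $m=1$.

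*Step 4: taking limits.* Define
$$\omega(w)=\sup_{t\ge0}\Big[\Psi\big(w,\kappa^2(t+(d+1)R^{-2})\big)-\Psi(w,t)\Big].$$
Multiply the posterior bound by $\mathbf 1_A$, take expectations given $u$, and apply the reverse Fatou lemma in $u$. We obtain
$$\limsup_{\epsilon\to0}\mathbb E\Big[\mathbf 1_A\big(\mathbf 1\{r_{u'}(\bar x)\le\epsilon\}-\Psi(w(u),\epsilon^2\tau/\lambda)\big)\Big]\le\mathbb E\,\omega(w(u))+2(d+1)\bar\Phi(K/R).$$

By Lemmas 1 and 3, $\sup_t|\Psi(w(u'),t)-\Psi(w(u),t)|\to0$ almost surely. We may therefore replace $w(u)$ with $w(u')$ on the left. The integrand is then a bounded function of the simulated game and the transcript. By Step 1, we may replace the law of that game with $\mu$.

The left side now no longer involves $\eta$, $K$ or $R$. Let $\eta\to0$, then $K\to\infty$, and then $R\to\infty$. The right side tends to zero by bounded convergence, because $\Psi(w,\cdot)$ is continuous on the compact interval $[0,\infty]$. $\blacksquare$

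**Proof of Corollary 1.** The function $t\mapsto\mathbb E\Psi(w,t)$ is continuous by Lemma 3. Theorem 2, with $A$ the sure event, bounds the limiting success probability by $\mathbb E\Psi(w,t)$.

Conversely, for $0<t'<t$, EQUALIZE with the constant budget $t'$ eventually uses at most $T$ queries. By Theorem 1, Lemma 2 and bounded convergence, its success probability tends to $\mathbb E\Psi(w,t')$. Let $t'\uparrow t$. The explicit bound follows from Lemma 3 and $m\le d+1$. $\blacksquare$

## D Omitted Proofs for the Sample Complexity

**Proof of Theorem 3.** *The limit for $T$.* By Lemmas 2 and 3, $t\mapsto\mathbb E\Psi(w,t)$ is continuous and strictly increasing, and it tends to $1$. By Corollary 1, for small $\epsilon$, a budget of $\lfloor\lambda t/\epsilon^2\rfloor$ queries is sufficient if $t>t^*(\delta)$ and insufficient if $0<t<t^*(\delta)$. This proves the first limit. The explicit bound in Corollary 1 gives $t^*(\delta)\le2d\log\frac{d+1}{2\delta}$, and $\bar t\le t^*$ holds by definition.

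*The limit for $\bar T$.* Mixing two random budgets shows that $\bar t$ is convex. It is finite, and hence continuous, on $(0,1)$. For a $\delta$-PAC algorithm, Theorem 2 gives $\mathbb E\Psi(w,\epsilon^2\tau/\lambda)\ge1-\delta-o(1)$. Therefore
$$\epsilon^2\,\mathbb E\tau/\lambda\ge\bar t(\delta+o(1))\to\bar t(\delta).$$

Conversely, fix $\eta>0$. By continuity of $\bar t$, there is $\mathbf t$ with
$$\mathbb E\mathbf t<\bar t(\delta)+\eta,\qquad\mathbb E\Psi(w,\mathbf t)>1-\delta.\tag{12}$$
After truncation, we may assume that $\mathbf t$ takes values in a compact subinterval of $(0,\infty)$.

Partition each $W_m$ by a fine finite grid whose boundaries have probability zero under the law of $w$. Resample $\mathbf t$ from its conditional law given the cell of $w$. This preserves $\mathbb E\mathbf t$. For a fine enough grid it also preserves (12), since $\Psi$ is uniformly continuous on compact sets, and these carry almost all the mass.

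Let EQUALIZE draw its budget from the conditional law for the cell of $\tilde w$, using any value in the subinterval for cells of probability zero. Since $\tilde w\to w$ in probability, their cells agree with probability tending to one. By Theorem 1, the algorithm is $\delta$-PAC for small $\epsilon$, and $\limsup\epsilon^2\mathbb E\tau/\lambda\le\bar t(\delta)+\eta$.

*The behavior of $t^*$ as $\delta\to0$.* For $\eta\in(0,d)$, Lemmas 2 and 3 give $p_\eta:=\mathbb P(H(w)>d-\eta)>0$ and
$$\delta\ge1-\mathbb E\Psi(w,t^*(\delta))\ge p_\eta\,\bar\Phi\Big(\sqrt{t^*(\delta)/(d-\eta)}\Big).$$
Since $-\log\bar\Phi(b)\sim b^2/2$, we get $\liminf t^*(\delta)/\log(1/\delta)\ge2(d-\eta)$. Letting $\eta\to0$ matches the upper bound.

*The behavior of $\bar t$ as $\delta\to0$.* The budget $\mathbf t=2H(w)\log(m/\delta)$ is feasible by Lemma 3, which gives the upper bound. For the lower bound, put $\ell=\log(1/\delta)$ and take any feasible $\mathbf t$. By Markov's inequality, $1-\Psi(w,\mathbf t)\le\ell\delta$ with probability at least $1-1/\ell$. On that event, for small $\delta$, Lemma 3 gives $\mathbf t\ge H(w)\,[\bar\Phi^{-1}(\ell\delta)]^2$. Since $H\le d$ and $\mathbb EH(w)>0$,
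$$\mathbb E\mathbf t\ge\big(\mathbb EH(w)-d/\ell\big)\,[\bar\Phi^{-1}(\ell\delta)]^2\sim2\,\mathbb E[H(w)]\log\frac1\delta.\qquad\blacksquare$$

**Proof of Corollary 2.** If the additional sampling went on forever, it would determine $u$, by the law of large numbers and continuity. Some term of the dense sequence is $\epsilon$-maximin, and by martingale convergence its posterior probability of being so would tend to $1$. Hence, the algorithm stops almost surely. Its output is correct with posterior probability at least $1-\delta$, so it is $\delta$-PAC.

Let $\tau_0$ be the number of queries made by EQUALIZE, and let $q$ be the posterior probability that its output is correct. Put $\hat q=\Psi(\tilde w,t)$ if Phase 3 is reached, and $\hat q=1$ otherwise. By Lemma 3, $\hat q\ge1-\delta/2$. By Theorem 1 and continuity,
$$\epsilon^2\tau_0/\lambda\to2H(w)\log(m/\delta)\ \text{ in probability},\qquad\mathbb E\big|\hat q-\Psi(w,\epsilon^2\tau_0/\lambda)\big|\to0,\qquad\mathbb E[q-\hat q]\to0.$$
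Theorem 2, applied to EQUALIZE with $A=\{q>\hat q\}$, gives $\mathbb E(q-\hat q)_+\to0$. Hence $\mathbb E|q-\hat q|\to0$, and $q\ge1-\delta$ with probability tending to one. On this event, $\tau=\tau_0$. $\blacksquare$
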